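\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\msf}[1]{\mbox{{\sf #1}}}
\newcommand{\Q}{\mathbb{Q}}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}

\title{{\bf A Normal Form for Filter Equivariant Functions}\\
Amalgamation from sandwiches and essential lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How many examples does it take to pin down a list function that commutes with \msf{filter}? Lewis et al.\ showed that its outputs on all lists with at most two distinct values suffice. If each value may occur up to $N$ times, these are exponentially many in $N$. We show that every \msf{filter}-equivariant function is already determined by its outputs on the \emph{sandwiches} $x^ay^bx^c$, of which there are $O(N^3)$ for each pair of values, and on its \emph{essential} lists, which no determining set of lists with at most two values can omit. Functions that commute with all renamings of at least three values, or with all increasing renamings of $\Q$, have no essential lists. Within either of these classes over $\Q$, a \emph{single} example of length $(\frac12+o(1))N^2\log N/\log\log N$ determines the function on all lists with multiplicities at most $N$, and this length is asymptotically optimal. The proofs rest on a complete classification: the \msf{filter}-equivariant functions are exactly the concatenations of weighted forward and backward scans and of equivariant functions that see only two values.
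\end{abstract}

\section{Introduction}

A symmetry lets us deduce outputs that we have never observed. Lewis, Ghani, Dudzik, Perivolaropoulos, Pascanu and Veli\v{c}kovi\'c \cite{LGD} apply this idea to list functions that commute with \msf{filter}, which they call \msf{filter}-equivariant (FE). Their main result \cite[Theorem 5.3]{LGD} says that the output of an FE on any list can be \emph{amalgamated} from its outputs on the sublists obtained by keeping two values. If the function also commutes with every \msf{map}, one example of length two is enough.

Without \msf{map} equivariance, the table of examples is very large. Call a list \emph{$N$-bounded} if no value occurs in it more than $N$ times; its length may be arbitrary. To handle all $N$-bounded inputs, amalgamation needs at least $\binom{2N}{N}$ examples for each pair of values, one for each way of interleaving them. This applies even to a function as simple as \msf{nub}, which keeps the first copy of each value.

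We determine exactly which two-valued examples follow from the others. Call a list of the form $x^ay^bx^c$, with $a,b,c\ge0$, a \emph{sandwich}. Call a two-valued list \emph{essential} for $f$ if the output of $f$ on it cannot be deduced from the outputs on all other lists with at most two values. Examples that are redundant one at a time need not be redundant together. Our main result is that here they are, provided the sandwiches are kept.

\begin{itemize}
\item \textbf{Amalgamation} (Theorem \ref{thm:main}). Every FE, over any set of values, is determined among all FEs by its outputs on the sandwiches and on its essential lists. An explicit algorithm computes all other outputs from these.

\item \textbf{Optimality} (Theorem \ref{thm:lower}). Over $d\ge3$ values there are $\frac12d(d-1)N^2(N+1)$ two-valued $N$-bounded sandwiches. Any set of lists with at most two values that can replace the sandwiches for every FE has at least $\frac12d(d-2)N^2(N-1)$ two-valued $N$-bounded members.

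\item \textbf{Polymorphic functions} (Corollary \ref{cor:sym} and Theorem \ref{thm:one}). If $f$ commutes with all permutations of at least three values, or with all increasing bijections of $\Q$, then the sandwiches alone suffice. Within either class over $\Q$, the shortest single example that determines each function on all $N$-bounded lists has length $(\frac12+o(1))N^2\log N/\log\log N$. These classes include \msf{nub}, and the second includes \msf{sort}. Neither function is covered by the one-example result of \cite{LGD}.

\item \textbf{Normal form} (Theorem \ref{thm:normal}). Every FE is a concatenation of two explicit kinds of function, and every such concatenation is FE.
\end{itemize}

The set of essential lists depends on $f$, and for a general FE it can be exponentially large. However, the outputs on sandwiches confine it to a sparse set of pairs of values (Lemma \ref{lem:locate}). The saving is in the size of the table that serves all inputs: for one input, the algorithm may consult sandwiches that are not sublists of it.

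\section{Filter equivariance and tokens}

\subsection{Equivariance to \msf{filter}}

Fix a set $X$ of \emph{values}, and let $[X]$ be the set of finite lists over $X$. We often write lists as words, with $x^n$ for $n$ copies of $x$. The number of copies of $x$ in $w$ is $\#_xw$. For $A\subseteq X$, we write $w|_A$ for $\msf{filter}\ (\in A)\ w$. A list is \emph{two-valued} if exactly two values occur in it.

\begin{definition}
A function $f:[X]\to[X]$ is \textbf{\msf{filter}-equivariant} (FE) if $f(w|_A)=f(w)|_A$ for all $w\in[X]$ and $A\subseteq X$. A set of lists \textbf{determines} $f$ if no other FE agrees with $f$ on that set.
\end{definition}

Taking $A$ to be the set of values in $w$ shows that $f$ introduces no new values. Taking $A=\{x\}$ shows that $\#_xf(w)=\Phi(x,\#_xw)$, where $\Phi(x,n)$ is the length of $f(x^n)$. These are Lemmas 3.3 and 4.1 of \cite{LGD}.

\subsection{Naming the entries of an output}

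Since $\Phi$ is independent of the order of the input, we can follow one output entry as the input is rearranged.

\begin{definition}
A \textbf{token} of $f$ is a triple $s=(x,n,j)$ with $x\in X$, $n\ge1$ and $1\le j\le\Phi(x,n)$. Its value is $v(s)=x$. It is \textbf{present} in $w$ if $\#_xw=n$, and it then names the $j$th copy of $x$ in $f(w)$. We write $s<_wt$ if both tokens are present in $w$ and $s$ comes before $t$ in $f(w)$.
\end{definition}

We will use four elementary facts.
\begin{itemize}
\item \textbf{Locality.} If $v(s),v(t)\in A$, then $s<_wt$ if and only if $s<_{w|_A}t$. This is \msf{filter} equivariance.

\item \textbf{Counting.} The position of $s=(x,n,j)$ in $f(w)$ is $j$ plus the number of tokens $t$ with $v(t)\ne x$ and $t<_ws$. So $f(w)$ is fixed by $\Phi$ and the order of the pairs of tokens with different values.

\item \textbf{Gluing.} Let $x,y,z$ be distinct. A list over $\{x,y\}$ and a list over $\{y,z\}$ with the same number of $y$'s are restrictions of one list over $\{x,y,z\}$. To build it, align the $y$'s and concatenate the contents of corresponding gaps.

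\item \textbf{Exchange.} One ordering of a finite set can be turned into another by exchanging adjacent elements, using only pairs on which the two orderings disagree. This is bubble sort.
\end{itemize}

Locality and counting show that the lists with at most two values determine $f$, which is the theorem of \cite{LGD}. That a word is recoverable from its two-letter restrictions is classical in trace theory \cite{CP}. Recent work on colouring channels shows that every pair of letters must be covered if all words are to be recovered \cite{BWY,CR}. Those results concern one word and its own restrictions. We will gain by comparing the outputs of $f$ on different inputs.

\section{Analysing the order of tokens}

Locality resembles independence of irrelevant alternatives in social choice. Wilson \cite{Wil} showed that an independent voting rule splits the alternatives into an ordered sequence of classes, and is dictatorial, inversely dictatorial or null on each class with at least three members. Mossel and Tamuz \cite{MT} turned this into an exact characterisation. We follow Wilson's plan, but his theorem does not apply as it stands. A list is not a profile of votes, the copies of one value cannot be reordered, and two tokens with the same value may never be present together.

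Throughout this section $f$ is a fixed FE.

\subsection{Blocks}

Write $s\to t$ if $s<_wt$ for some $w$. Two tokens with different values are present together in some list, so they satisfy $s\to t$ or $t\to s$. We write $s\leftrightarrow t$ if they satisfy both. The relation $\to$ need not be transitive, but it has the following two properties.

\begin{lemma}\label{lem:trans}
If $s\to t\to u$ and $v(s)\ne v(u)$, then $s\to u$.
\end{lemma}
\begin{pf}
If $v(s)=v(t)$, then $s=(x,n,j)$ and $t=(x,n,j')$ with $j<j'$. So $s$ is present and precedes $t$ whenever $t$ is present, and any witness for $t\to u$ is a witness for $s\to u$. The case $v(t)=v(u)$ is symmetric.

Otherwise the three values are distinct. Restrict the witnesses for $s\to t$ and $t\to u$ to the two values concerned. Since $t$ is present in both, they glue to a list $w$, and locality gives $s<_wt<_wu$.
\end{pf}

\begin{lemma}\label{lem:walk}
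If a walk $s_0\to s_1\to\dots\to s_k$ visits at least three values and $v(s_0)\ne v(s_k)$, then $s_0\to s_k$.
\end{lemma}
\begin{pf}
We use induction on $k$. Suppose first that some value is visited exactly once, at $s_r$. Working outwards from $r$, Lemma \ref{lem:trans} gives $s_i\to s_r$ for all $i<r$, and $s_r\to s_i$ for all $i>r$. If $r\in\{0,k\}$ we are done. Otherwise apply that lemma to $s_0\to s_r\to s_k$.

Now suppose that each visited value is visited at least twice. There is an $i$ with $v(s_i)\ne v(s_{i+2})$, since otherwise at most two values would be visited. By Lemma \ref{lem:trans} we can delete $s_{i+1}$. The shorter walk has the same endpoints and visits the same values, so the induction hypothesis applies.
\end{pf}

\begin{definition}
The \textbf{blocks} of $f$ are the strongly connected components of the directed graph $\to$ on tokens. A block is \textbf{wide} if its tokens take at least three values.
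\end{definition}

Tokens in different blocks have the same order whenever both are present. In a wide block, any two tokens $s,t$ with different values satisfy $s\leftrightarrow t$: walk from either to the other through a token with a third value, and apply Lemma \ref{lem:walk}.

\subsection{Anchors}

We next show that each token of a wide block is attached to one entry of the input. For a single definable ordering of rational $k$-tuples, the corresponding statement is the Rational Domination Lemma of Boja\'nczyk, Kiefer and Lhote \cite[Lemma 14]{BKL}. Positional dictatorships \cite{Gev,Rob} are an older relative. Here the multiplicities may differ, and no symmetry between values is assumed. The proof adapts the pivotal voter argument of Barber\`a \cite{Bar}.

\begin{lemma}\label{lem:anchor}
Let $B$ be a wide block. There is a unique choice of a sign $\varepsilon\in\{1,-1\}$ and of \textbf{anchors} $a(s)\in\{1,\dots,n\}$, for $s=(x,n,j)\in B$, such that
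\begin{equation}\label{eq:anchor}
s<_wt\iff\varepsilon\,p_w(s)<\varepsilon\,p_w(t)
\end{equation}
whenever $s,t\in B$ have different values and are present in $w$. Here $p_w(s)$ is the position in $w$ of the $a(s)$th copy of $v(s)$.
\end{lemma}
\begin{pf}
Let $s,t\in B$ have values $x\ne y$. A \emph{shuffle} for $(s,t)$ is a list over $\{x,y\}$ in which both tokens are present. Call $(i,k)$ a \emph{pivot} for $(s,t)$ if, in some shuffle, the $i$th $x$ and the $k$th $y$ are adjacent, and exchanging them reverses the order of $s$ and $t$. Shuffles are connected by adjacent exchanges and $s\leftrightarrow t$, so a pivot exists.

\emph{Step 1: pivots agree on a shared token.} Let $s,t,u\in B$ have distinct values $x,y,z$. Let $(i,k)$ be a pivot for $(s,t)$, and $(k',l)$ a pivot for $(t,u)$. We claim that $k=k'$.

Suppose not. We describe lists by placing their entries at distinct points of the real line. Put the $y$'s at $1,2,\dots,m$. Realise the two shuffles that witness the pivots, putting the $i$th $x$ at $k\pm\frac14$, the $l$th $z$ at $k'\pm\frac14$, and all other $x$'s and $z$'s at distance more than $\frac13$ from every integer. The first choice of sign controls the order of $s$ and $t$, and the second controls the order of $t$ and $u$. So one of the four resulting lists puts the tokens in the order $s,t,u$, and another in the order $u,t,s$. As $k\ne k'$, all four have the same restriction to $\{x,z\}$. This contradicts locality.

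\emph{Step 2: the anchors.} Fix $t\in B$, and consider two pivots for pairs that contain $t$. If the two partners of $t$ have different values, Step 1 shows that the pivots use the same copy of $v(t)$. If the partners have the same value, compare both pivots with a pivot for a partner with a third value, which exists because $B$ is wide. So all these pivots use the same copy of $v(t)$, and we let $a(t)$ be its index.

Thus $(a(s),a(t))$ is the only pivot for $(s,t)$. Take two shuffles in which these two entries have the same relative order. By the exchange fact, applied to the numbered copies of $x$ and $y$, we can pass from one to the other without exchanging these two entries. So the order of $s$ and $t$ depends only on the order of their anchors. It is not constant, so (\ref{eq:anchor}) holds for this pair with some sign $\varepsilon(s,t)=\varepsilon(t,s)$.

\emph{Step 3: the sign.} Suppose $s,t,u\in B$ have distinct values $x,y,z$, with $\varepsilon(s,t)=1$ and $\varepsilon(t,u)=-1$. Fix a shuffle for $(s,u)$. Adding all the $y$'s at its end gives the order $s,t,u$. Adding them at its start gives $u,t,s$. This contradicts locality. As in Step 2, it follows that all pairs containing a given token have the same sign. Tokens with different values share a pair, so this sign is constant on $B$.

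Finally, (\ref{eq:anchor}) forces $(a(s),a(t))$ to be the only pivot for $(s,t)$, and then fixes $\varepsilon$. This gives uniqueness.
\end{pf}

\section{Characterising \msf{filter} equivariants}

The blocks of an FE turn out to compute two kinds of function.

\begin{definition}
Choose weights $c(x,n,i)\in\{0,1,2,\dots\}$ for $x\in X$ and $1\le i\le n$. The \textbf{forward scan} with these weights replaces the $i$th copy of $x$ in $w$ by $c(x,\#_xw,i)$ copies of $x$. The \textbf{backward scan} is the forward scan followed by \msf{reverse}.

A \textbf{binary} function has the form $w\mapsto h(w|_A)$, where $|A|\le2$ and $h:[A]\to[A]$ satisfies the following condition: for each $x\in A$, the number $\#_xh(w)$ depends only on $\#_xw$, and is zero when $\#_xw=0$.
\end{definition}

Scans are FE, because a filter does not change the multiplicity or the numbering of the copies of a value that it keeps. Binary functions are FE, because a filter either keeps all of $A$ or keeps at most one value of $A$, and in the second case only the counts matter. Note that a binary function may order its output in any way at all.

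We can concatenate a family $(f_b)$ indexed by a linearly ordered set, provided that for each $w$ only finitely many of the lists $f_b(w)$ are nonempty. Filtering distributes over concatenation, so a concatenation of FEs is FE.

\begin{example}
The function \msf{nub} is the forward scan with weight $1$ for $i=1$ and weight $0$ otherwise. The function \msf{sort} is the concatenation of the scans $\msf{filter}\ (=x)$ in increasing order of $x$. Sorting by frequency, with ties broken by first occurrence, is the concatenation over $n=1,2,\dots$ of the forward scans whose nonzero weights are $c(x,n,1)=n$.
\end{example}

\begin{theorem}\label{thm:normal}
For any set $X$, a function $f:[X]\to[X]$ is FE if and only if it is a concatenation of scans and binary functions.
\end{theorem}
\begin{pf}
We have seen that such concatenations are FE. Conversely, let $f$ be FE. Reachability under $\to$ partially orders its blocks, and we extend this to a linear order. Let $f_B(w)$ consist of the entries of $f(w)$ whose tokens lie in $B$. If $s<_wt$, the block of $s$ is no later than the block of $t$. So $f$ is the concatenation of the $f_B$. Each $f_B$ is FE, since filtering does not change the names of the surviving entries.

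If $B$ is not wide, let $A$ be its set of values. Then $f_B(w)=f_B(w)|_A=f_B(w|_A)$, so $f_B$ is binary.

If $B$ is wide, let $c(x,n,i)$ be the number of tokens $(x,n,j)\in B$ with anchor $i$. Take the scan with these weights, forward if $\varepsilon=1$ and backward otherwise. Name the entries that it produces from each input entry by the tokens anchored there. By (\ref{eq:anchor}), its output and $f_B(w)$ are orderings of the same tokens that disagree only on pairs with equal values. By the exchange fact, they are the same list.
\end{pf}

A related rigidity theorem is due to C\'egielski, Grigorieff and Guessarian \cite{CGG}. They show that a function on words over at least three letters that preserves \emph{every} congruence has the form $w\mapsto w_0ww_1\cdots ww_k$. That hypothesis excludes \msf{nub}, \msf{sort} and \msf{reverse}.

A \emph{symmetry} of $f$ is a permutation $\gamma$ of $X$ such that $f$ commutes with $\msf{map}\ \gamma$. It acts on tokens by $\gamma(x,n,j)=(\gamma x,n,j)$. This action preserves $\to$ and hence permutes the blocks. By the uniqueness in Lemma \ref{lem:anchor}, it also preserves anchors.

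\begin{definition}
An FE is \textbf{equality-polymorphic} if $|X|\ge3$ and every permutation of $X$ is a symmetry. It is \textbf{order-polymorphic} if $X=\Q$ and every increasing bijection is a symmetry.
\end{definition}

These conditions model functions that inspect values only through equality tests, or only through comparisons. Both are weaker than \msf{map} equivariance, which includes maps that merge values.

\begin{corollary}
Let $|X|\ge3$. The equality-polymorphic FEs are exactly the concatenations of scans whose weights $c(x,n,i)$ do not depend on $x$.
\end{corollary}
\begin{pf}
Such concatenations are equality-polymorphic. Conversely, the transposition of $x$ and $y$ exchanges $(x,n,j)$ and $(y,n,j)$. One of the two arrows between these tokens holds, so both do. Hence a block that contains $(x,n,j)$ contains $(y,n,j)$ for every $y$. It is therefore wide, and these tokens share an anchor. Now use the scans from the proof of Theorem \ref{thm:normal}.
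\end{pf}

\section{Amalgamation}

We now use this structure to extrapolate. Suppose, for example, that
\begin{itemize}
\item $f$ is an equality-polymorphic FE,
\item $f\,[1,1,2,2]=[1,2]$,
\item $f\,[1,2,2,1]=[2,1]$.
\end{itemize}
Then we can deduce that $f\,[1,2,3,2,1,3]=[2,1,3]$. Indeed, the tokens $(x,2,1)$ lie in one wide block. The first example shows that its sign is $1$, and the second shows that their anchor is $2$. The algorithm of \cite{LGD} would also need the output on $[1,3,1,3]$, which is not a renaming of either example.

For a general FE, some examples cannot be deduced in this way. We identify those first.

\subsection{Essential lists}

The following notion is borrowed from the theory of teaching by examples \cite{ABS,GK}.

\begin{definition}
A two-valued list $w$ is \textbf{essential} for $f$ if some FE $g\ne f$ agrees with $f$ on every list other than $w$ that has at most two values.

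A pair of tokens $(s,t)$ is \textbf{tight} if $v(s)\ne v(t)$, $s\to t$, and no token $u$ with a third value satisfies $s\to u\to t$.
\end{definition}

\begin{lemma}\label{lem:ess}
A two-valued list $w$ is essential for $f$ if and only if $s<_wt$ for some tight pair $(s,t)$.
\end{lemma}
\begin{pf}
Let $x,y$ be the values of $w$. Suppose that $s<_wt$ is tight. Starting at $s$, move along $f(w)$ to the first change of value, and call the adjacent tokens there $s'$ and $t'$. Then $s'=s$ or $s\to s'$, and $t'=t$ or $t'\to t$. If $s'\to u\to t'$ for a token $u$ with a third value, Lemma \ref{lem:trans} gives $s\to u\to t$. So $(s',t')$ is tight, and we may assume that $s$ and $t$ are adjacent in $f(w)$.

By locality and tightness, they are then adjacent in $f(W)$ whenever $W|_{\{x,y\}}=w$. Define $g(W)$ by exchanging them for these $W$, and put $g(W)=f(W)$ for all other $W$. A filter that keeps both $x$ and $y$ commutes with this modification. A filter that removes one of them erases the exchange, and also produces an input that is not modified. So $g$ is FE. Among lists with at most two values, it differs from $f$ exactly at $w$.

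Conversely, let $g$ witness that $w$ is essential. It has the same tokens as $f$, since the two agree on the lists $z^n$. Also $g(w)\ne f(w)$, since otherwise $g=f$. So there are tokens $s,t$, with values $x,y$ say, such that $s$ precedes $t$ in $f(w)$ but not in $g(w)$. We claim that $(s,t)$ is tight for $f$.

Suppose that $s\to u\to t$, where $u$ has a third value $z$. We construct $W$ with $W|_{\{x,y\}}=w$ and $s<_Wu<_Wt$.
\begin{itemize}
\item If $u\not\to s$, glue $w$ to a two-valued witness for $u\to t$. Then $s<_Wu$ holds automatically.
\item If $t\not\to u$, glue $w$ to a two-valued witness for $s\to u$. Then $u<_Wt$ holds automatically.
\item Otherwise $s,u,t$ lie in one wide block. Insert all the required copies of $z$ into $w$ between the anchors of $s$ and $t$, and apply (\ref{eq:anchor}).
\end{itemize}
The functions $f$ and $g$ agree on $W|_{\{x,z\}}$ and $W|_{\{y,z\}}$. So $g(W)$ also has the order $s,u,t$, and $s$ precedes $t$ in $g(w)$. This is a contradiction.
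\end{pf}

For instance, the essential lists for \msf{sort} on $\{1,\dots,d\}$ are the two-valued lists whose values are consecutive. Over $\Q$, the same function has none.

\subsection{Amalgamating from sandwiches and essential lists}

Let $s$ and $t$ have values $x\ne y$ and multiplicities $n$ and $m$. Say that their order follows a \emph{simple rule} if it is constant, or is given by (\ref{eq:anchor}) for some sign and anchors. There are just $n+m$ sandwiches with $n$ copies of $x$ and $m$ copies of $y$, and these identify a simple rule.

\begin{lemma}\label{lem:rule}
A simple rule is determined by the orders it gives on these sandwiches. Every order that it produces is already produced on $x^ny^m$ or on $y^mx^n$.
\end{lemma}
\begin{pf}
The rule is constant exactly when $x^ny^m$ and $y^mx^n$ give the same order. Otherwise these lists give both orders, and they reveal the sign. In that case $a(s)$ is the unique $i$ for which $x^{i-1}y^mx^{n-i+1}$ and $x^iy^mx^{n-i}$ give different orders. Interchanging the roles of $x$ and $y$ finds $a(t)$.
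\end{pf}

\begin{lemma}\label{lem:simple}
If $v(s)\ne v(t)$ and $s\to u\to t$ for some token $u$ with a third value, then the order of $s$ and $t$ follows a simple rule.
\end{lemma}
\begin{pf}
If $s$ and $t$ lie in different blocks, their order is constant. If they lie in the same block, then so does $u$. That block is wide, and Lemma \ref{lem:anchor} applies.
\end{pf}

This leads to the following algorithm. It receives a table $T$ of outputs of $f$, and is not told which lists are essential.

\begin{algorithmic}
\Require a table $T$ covering the sandwiches and the essential lists of $f$; a list $xs$
\For{each value $x$ of $xs$}
  \State $n\gets\#_x\,xs$
  \State $\mathrm{pos}(x,n,j)\gets j$ for $1\le j\le\msf{len}\ T(x^n)$
\EndFor
\For{each unordered pair $\{s,t\}$ of these tokens with different values}
  \State $w\gets xs|_{\{v(s),v(t)\}}$
  \If{$w$ is in the table}
    \State read the order of $s$ and $t$ from $T(w)$
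  \Else
    \State find their simple rule by Lemma \ref{lem:rule}, and evaluate it on $w$
  \EndIf
  \State add $1$ to the $\mathrm{pos}$ of the later token
\EndFor
\State \Return the list with $v(s)$ at position $\mathrm{pos}(s)$ for each $s$
\end{algorithmic}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X$ be any set and let $f:[X]\to[X]$ be FE. Let $D_f$ consist of the sandwiches and the essential lists for $f$.
\begin{enumerate}
\item Given any table of $f$ that covers $D_f$, the algorithm returns $f(xs)$ for every $xs$. If $xs$ is $N$-bounded, it consults only $N$-bounded lists.
\item The set $D_f$ determines $f$ among all FEs.
\item Every set of lists with at most two values that determines $f$ contains all the essential lists for $f$.
\end{enumerate}
\end{theorem}
\begin{pf}
Let $w$ be a two-valued list that is not essential, and let $s<_wt$ with $v(s)\ne v(t)$. By Lemma \ref{lem:ess}, the pair $(s,t)$ is not tight. Therefore
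\begin{equation}\label{eq:sep}
s\to u\to t\quad\text{for some token $u$ with a third value,}
\end{equation}
and the pair follows a simple rule by Lemma \ref{lem:simple}. So the algorithm orders every pair correctly, and the counting fact shows that it returns $f(xs)$. In each list that it consults, every value that occurs has the same multiplicity as in $xs$. This proves (1).

Part (2) needs a further argument, because a competing FE may have different essential lists. Let $g$ be any FE that agrees with $f$ on $D_f$. The two functions have the same tokens, since each $x^n$ is a sandwich.

We first show that $s\to t$ for $f$ implies $s\to t$ for $g$, when $v(s)\ne v(t)$. Take a two-valued witness $w$. If it is essential for $f$, then $g(w)=f(w)$ and we are done. If not, the pair follows a simple rule for $f$. By Lemma \ref{lem:rule} there is then a witness that is a sandwich, and $g$ agrees with $f$ on it.

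Now let $w$ be two-valued and not essential for $f$, and let $s<_wt$ for $f$, with $v(s)\ne v(t)$. Then (\ref{eq:sep}) holds for $f$, and hence for $g$. By Lemma \ref{lem:simple}, the pair follows a simple rule for both functions. The two rules agree on sandwiches, so they are equal. Thus $g(w)$ and $f(w)$ order all such pairs alike, and $g(w)=f(w)$. We have shown that $g$ agrees with $f$ on all lists with at most two values, so $g=f$.

Part (3) is immediate from the definition of an essential list.
\end{pf}

\subsection{How many examples are needed?}

By part (3), only the sandwiches in $D_f$ can be superfluous. For each pair of values, the number of two-valued $N$-bounded sandwiches is
\[
\sum_{n,m=1}^N(n+m)=N^2(N+1),
\qquad\text{compared with}\qquad
M_N=\sum_{n,m=1}^N\binom{n+m}{n}\ge\binom{2N}{N}
\]
two-valued $N$-bounded lists in all. Over $d$ values, the total of $\frac12d(d-1)N^2(N+1)$ is optimal up to a factor that tends to $1$ as $d$ and $N$ grow.

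\begin{theorem}\label{thm:lower}
Let $X$ have $d\ge3$ elements. Let $S$ be a set of lists with at most two values such that, for every FE $f$, the set $S$ together with the essential lists for $f$ determines $f$. Then $S$ contains at least $\frac12d(d-2)N^2(N-1)$ two-valued $N$-bounded lists, each with at least three runs of equal entries.
\end{theorem}
\begin{pf}
Fix distinct $x,y,z$ and $n,m\le N$. For $1\le i\le n$, let $f_i$ be the forward scan whose only nonzero weights are
\[
c(x,n,i)=c(y,m,1)=c(z,m,1)=1.
\]
It has three tokens, and any two of them are related by $\leftrightarrow$. So it has no tight pairs and no essential lists. For $i<n$, the set $S$ must therefore distinguish $f_i$ from $f_{i+1}$.

A list with at most two values distinguishes them only if it has $n$ copies of $x$, has $m$ copies of $y$ or of $z$, and begins with exactly $i$ copies of $x$. So, for each $(x,n,i,m)$ with $i<n$, all but at most one of the values $y\ne x$ appear with $x$ in such a member of $S$. This member has at least three runs, and it determines the tuple $(x,n,i,m,y)$. The number of these tuples is at least $d\cdot\frac12N(N-1)\cdot N\cdot(d-2)$.
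\end{pf}

A learner does not know the essential lists in advance. The sandwiches tell it where to look.

\begin{lemma}\label{lem:locate}
The outputs of an FE on sandwiches determine sets $P(x,n)\subseteq X$, with $|P(x,n)|\le2\Phi(x,n)$, such that every essential list with exactly $n\ge1$ copies of $x$ has its other value in $P(x,n)$.
\end{lemma}
\begin{pf}
Write $s\Rightarrow t$ if $v(s)\ne v(t)$ and $s<_wt$ for some sandwich $w$. Any two tokens with different values are related by $\Rightarrow$ in at least one direction. Call $(s,t)$ \emph{suspect} if $s\Rightarrow t$ and no $u$ satisfies $s\Rightarrow u\Rightarrow t$. Let $P(x,n)$ be the set of values of the tokens that form a suspect pair, in either order, with some $(x,n,j)$.

If $(s,t)$ and $(s,t')$ are both suspect, then $v(t)=v(t')$. Otherwise $t\Rightarrow t'$ or $t'\Rightarrow t$, and one of the two pairs would not be suspect. The same holds on the other side of $s$. So each token contributes at most two values.

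By Lemma \ref{lem:ess}, it remains to show that every tight pair $(s,t)$ is suspect in one of its two orders. If $s\Rightarrow t$, then $(s,t)$ is suspect. Otherwise $t\Rightarrow s$, so $s$ and $t$ share a block. This block is not wide, since $(s,t)$ is tight. Any $u$ with $t\Rightarrow u\Rightarrow s$ would lie in the block and have a third value. So $(t,s)$ is suspect.
\end{pf}

Consequently an unknown FE over $d$ values can be learned on all $N$-bounded lists in two rounds of queries. Replace $f$ by the FE that first deletes all values of multiplicity greater than $N$ and then applies $f$. Query the $N$-bounded sandwiches, and then the $N$-bounded lists allowed by the sets $P(x,n)$. If $\Phi(x,n)\le K$ for all $x$ and all $n\le N$, the second round has at most $2KdM_N$ queries. The full table has $\binom d2M_N$ two-valued entries, so for fixed $K$ the exponential term becomes linear in $d$.

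\subsection{Amalgamation for polymorphic FEs}

A small amount of symmetry removes the exponential term entirely.

\begin{corollary}\label{cor:sym}
Suppose that for all $x\ne y$, some symmetry of the FE $f$ fixes $x$ and moves $y$. Then $f$ has no tight pairs and no essential lists, and the sandwiches determine $f$ among all FEs. This applies to every equality-polymorphic or order-polymorphic FE.
\end{corollary}
\begin{pf}
Suppose $(s,t)$ is tight. Choose a symmetry $\gamma$ that fixes $v(s)$ and moves $v(t)$. Then $(s,\gamma t)$ is tight, and $s,t,\gamma t$ have distinct values. Either $s\to t\to\gamma t$ or $s\to\gamma t\to t$, and each contradicts tightness. Now apply Lemma \ref{lem:ess} and Theorem \ref{thm:main}. For the last claim, take a transposition that fixes $x$ and moves $y$, or the map $q\mapsto x+2(q-x)$.
\end{pf}

Finally, we ask for a single example. Let $X=\Q$. Call a list $W$ an \emph{$N$-test} for a class of functions if any two members that agree on $W$ agree on all $N$-bounded lists. A direct use of \cite{LGD} would ask $W$ to contain every interleaving of $x^N$ and $y^N$, up to renaming, as a restriction to two values. If $W$ has $r$ values, this forces $r(r-1)\ge\binom{2N}{N}$, so its length is exponential. The true answer is nearly quadratic.

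Let $k_n$ be the least integer $k\ge0$ with $k!\ge n$. Stirling's formula gives $k_n\sim\log n/\log\log n$, and hence
\[
L_N=\sum_{n=1}^Nnk_n=\Bigl(\frac12+o(1)\Bigr)\frac{N^2\log N}{\log\log N}.
\]

\begin{theorem}\label{thm:one}
Let $X=\Q$. For the equality-polymorphic FEs, and also for the order-polymorphic FEs, the length of a shortest $N$-test lies between $L_N$ and $L_N+\frac32N(N+1)$.
\end{theorem}
\begin{pf}
The first class is contained in the second. So it suffices to prove the lower bound for the first and the upper bound for the second.

\emph{Lower bound.} Let $W$ be an $N$-test. Fix $n\le N$, and suppose that $r_n$ values occur exactly $n$ times in $W$. For $1\le i\le n$, let $f_i$ be the forward scan with $c(x,n,i)=1$ for all $x$, and all other weights zero. These functions are equality-polymorphic. For $i<i'$, the functions $f_i$ and $f_{i'}$ differ on the $N$-bounded list $x^iy^nx^{n-i}$. So the $n$ lists $f_i(W)$ are distinct. Each is a permutation of the same $r_n$ values, which gives $r_n!\ge n$. Thus $W$ has length at least $\sum_{n\le N}nr_n\ge L_N$.

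\emph{Upper bound.} Choose $3N$ distinct values $x_n,y_n,z_n$, for $1\le n\le N$, with every $y_n$ larger than every $x_m$ and every $z_m$. For each $2\le n\le N$, choose $k_n$ fresh values and $n$ distinct orderings $\sigma_{n,1},\dots,\sigma_{n,n}$ of them. Put $E_n=\sigma_{n,1}\cdots\sigma_{n,n}$ and
\[
W=(x_1^1x_2^2\cdots x_N^N)\,(y_1^1y_2^2\cdots y_N^N)\,(z_1^1z_2^2\cdots z_N^N)\,E_2\cdots E_N.
\]
This list has length $L_N+\frac32N(N+1)$. Let $f$ and $g$ be order-polymorphic FEs with $f(W)=g(W)$.

By filtering, they agree on $x_n^ny_m^m$ and on $y_n^nz_m^m$ for all $n,m\le N$. Every list $x^ny^m$ with $x\ne y$ and $1\le n,m\le N$ is the image of one of these under an increasing bijection. So $f$ and $g$ agree on all such lists. In particular they have the same tokens of multiplicity at most $N$.

Take two of these tokens, $s=(x,n,j)$ and $t$, with different values. By Corollary \ref{cor:sym} and Lemma \ref{lem:simple}, their order follows a simple rule for both $f$ and $g$. The lists with two runs show whether this rule is constant, and give the constant order or the sign. So these data are the same for $f$ and $g$. It remains to compare the anchors when the rule is not constant. We treat $s$, since $t$ is symmetric, and we may assume $n\ge2$.

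Work with $f$. The tokens $s$ and $t$ lie in one block $B$, which is wide because $(s,t)$ is not tight. Choose an increasing bijection $\gamma$ that fixes $v(t)$ and moves $x$. From $s\leftrightarrow t$ we get $\gamma s\leftrightarrow t$. So $\gamma s\in B$, and hence $s\leftrightarrow\gamma s$. Every pair of distinct rationals is the image of $\{x,\gamma x\}$ under an increasing bijection. It follows that all the tokens $(q,n,j)$, for $q\in\Q$, lie in $B$. Symmetries preserve anchors, so these tokens have a common anchor $a$.

For each value $q$ of $E_n$, the $a$th copy of $q$ in $W$ lies in $\sigma_{n,a}$. By (\ref{eq:anchor}), the $j$th copies of these values appear in $f(W)$ in the order $\sigma_{n,a}$ if the sign is $1$, and in the reverse order otherwise. The same argument applies to $g$, with the same sign. Since $f(W)=g(W)$ and the orderings $\sigma_{n,i}$ are distinct, the anchors agree.

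So $f$ and $g$ have the same rule for every pair of tokens with different values and multiplicities at most $N$. By the counting fact, they agree on every $N$-bounded list.
\end{pf}

\section{Conclusions and Further Work}

An FE can behave arbitrarily only in blocks that involve two values. As soon as a block involves a third, it must be a scan, and a scan can be read from sandwiches. This classifies all FEs, and it reduces the examples needed for amalgamation to the sandwiches and the lists that are individually indispensable.

Some dependence on $N$ is unavoidable, even for equality-polymorphic functions, because the weights of a scan at different multiplicities are independent. It would be useful to find natural further conditions that relate these weights, and so give a finite test for all inputs without forcing \msf{map} equivariance.

Two quantitative questions remain. Theorem \ref{thm:lower} leaves a factor of about $(d-1)/(d-2)$ for a fixed number $d$ of values, and Theorem \ref{thm:one} leaves an additive term of order $N^2$. For applications to learning, the next step is a stable version of Theorem \ref{thm:normal}, for functions that commute with \msf{filter} only on most inputs.

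\begin{thebibliography}{BWY25}

\bibitem[ABS95]{ABS}
M.~Anthony, G.~Brightwell and J.~Shawe-Taylor.
On specifying Boolean functions by labelled examples.
\emph{Discrete Applied Mathematics}, 61, 1995.

\bibitem[Bar80]{Bar}
S.~Barber\`a.
Pivotal voters: a new proof of Arrow's theorem.
\emph{Economics Letters}, 6, 1980.

\bibitem[BKL19]{BKL}
M.~Boja\'nczyk, S.~Kiefer and N.~Lhote.
String-to-string interpretations with polynomial-size output.
arXiv:1905.13190, 2019.

\bibitem[BWY25]{BWY}
J.~Bariffi, A.~Wachter-Zeh and E.~Yaakobi.
Sequence reconstruction over coloring channels for protein identification.
arXiv:2508.02229, 2025.

\bibitem[Cap26]{CR}
\emph{Capacity and reconstructibility of coloring channels}.
arXiv:2612.27023, 2026.

\bibitem[CGG16]{CGG}
P.~C\'egielski, S.~Grigorieff and I.~Guessarian.
Congruence preserving functions on free monoids.
arXiv:1609.01144, 2016.

\bibitem[CP85]{CP}
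R.~Cori and D.~Perrin.
Automates et commutations partielles.
\emph{RAIRO Informatique th\'eorique}, 19, 1985.

\bibitem[Gev79]{Gev}
L.~Gevers.
On interpersonal comparability and social welfare orderings.
\emph{Econometrica}, 47, 1979.

\bibitem[GK95]{GK}
S.~Goldman and M.~Kearns.
On the complexity of teaching.
\emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[LGD$^+$25]{LGD}
O.~Lewis, N.~Ghani, A.~Dudzik, C.~Perivolaropoulos, R.~Pascanu and P.~Veli\v{c}kovi\'c.
Filter equivariant functions: a symmetric account of length-general extrapolation on lists.
arXiv:2507.08796, 2025.

\bibitem[MT09]{MT}
E.~Mossel and O.~Tamuz.
Complete characterization of functions satisfying the conditions of Arrow's theorem.
arXiv:0910.2465, 2009.

\bibitem[Rob80]{Rob}
K.~Roberts.
Possibility theorems with interpersonally comparable welfare levels.
\emph{Review of Economic Studies}, 47, 1980.

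\bibitem[Wil72]{Wil}
R.~Wilson.
Social choice theory without the Pareto principle.
\emph{Journal of Economic Theory}, 5(3):478--486, 1972.

\end{thebibliography}

\end{document}
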